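# Optimal attacks under equal load redistribution in O(N log N) operations, up to an additive slack in the load budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case attacks on a system of $N$ lines in which the load of a failed line is shared equally by the survivors. Gulcu, Chatziafratis, Zhang and Yağan proved that choosing the most damaging $k$ lines of total load at most $Q$ is NP-hard, and left open the complexity of the problem without the load budget. We give an algorithm that uses $O(N\log N)$ arithmetic operations and comparisons. Whenever some $k$ lines fit the budget, it returns $k$ lines that do at least the optimal damage, and it exceeds $Q$ by at most the difference between the largest and smallest loads. Without a budget the algorithm is exact, which settles the open problem. Its operation count is optimal for computing the worst-case damage in the algebraic computation tree model. A second algorithm achieves slack $\varepsilon Q$ in time polynomial in the input size and $1/\varepsilon$, and zero slack in pseudo-polynomial time for integer loads. With no slack, it is NP-hard to approximate the number of failed lines within $N^{1-\delta}$, for any fixed $\delta\in(0,1)$.

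## I. Introduction

In a network that carries a physical flow, the loss of a few components puts extra stress on the rest and can set off a cascade of failures. An operator who wants to certify such a network needs to know how much damage a well-informed adversary can do. A heuristic attack gives only a lower bound on that damage.

We consider this question in the *equal load redistribution* model. The model descends from the fiber bundles of Daniels [3] and was applied to power grids by Pahwa et al. [11]. Each line has a load and a capacity, and the load of a failed line is divided evenly among the lines still alive. Yağan [13] and Zhang and Yağan [14] analyzed its robustness against random attacks.

Gulcu et al. [6] posed two problems about targeted attacks. In ER-$k$, the adversary removes $k$ lines so as to minimize the final number of alive lines. In the budgeted problem, which we call ER-$k$-$Q$, the removed lines must also have total load at most $Q$. The main theorem of [6] states that the decision version of ER-$k$-$Q$ is NP-complete. The authors suggested that ER-$k$ is probably difficult as well, and designed heuristics for both problems.

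We show that the difficulty lies entirely in meeting the load budget precisely. Let $W$ be the difference between the largest and smallest loads, and assume that some $k$ lines fit the budget. Each entry below returns exactly $k$ lines and leaves no more survivors than the optimal attack of the stated problem.

| Problem | Load of the returned attack | Operations |
|---|---|---|
| ER-$k$ | unconstrained | $O(N\log N)$ |
| ER-$k$-$Q$ | $\le Q+W$ | $O(N\log N)$ |
| ER-$k$-$Q$, $0<\varepsilon\le1$ | $\le(1+\varepsilon)Q$ | $O(\varepsilon^{-1}Nk\log N)$ |
| ER-$k$-$Q$, integer loads and $Q$ | $\le Q$ | $O(NkQ\log N)$ |

We also strengthen the hardness theorem. Under a rigid budget, it is NP-hard to distinguish systems that can be destroyed completely from those in which no secondary failure can be caused. This holds even if capacities are proportional to loads, for any fixed rational tolerance factor.

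Section II describes the model and Section III reviews earlier work. Section IV reduces the cascade to a list of inequalities. Section V gives the $O(N\log N)$ algorithms, Section VI treats smaller slack, and Section VII proves the lower bounds.

We write $[j]=\{1,\ldots,j\}$. For a set $B$ of lines, $B_j=B\cap[j]$, and $L(B)$ is the total initial load of $B$. Running times count arithmetic operations and comparisons. On rational inputs, all numbers that we compute have polynomial length.

## II. System Model

Line $i\in[N]$ has initial load $L_i\ge0$, free space $S_i>0$ and capacity $C_i=L_i+S_i$. Put
$$T=\sum_iL_i,\qquad W=\max_iL_i-\min_iL_i .$$
After sorting, we assume that
$$S_1\ge S_2\ge\cdots\ge S_N .$$

Load is conserved and shared equally. Hence, when the set of alive lines is $V\ne\emptyset$, each of them carries the extra load
$$x(V)=\frac{T-L(V)}{|V|}.$$
An attack $A$ starts the process from $V=[N]\setminus A$. Lines $i\in V$ with $x(V)>S_i$ then fail, and this is repeated until nothing changes. The final number of alive lines is $n_\infty(A)$.

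One may prefer to let a line fail already when $x(V)=S_i$. For rational data this convention reduces to ours: scale the data to integers and subtract $1/(2N)$ from every free space.

## III. Relevant Work: Targeted Attacks and Scheduling

The result that we improve is the following.

**Theorem 1 ([6]).** *It is NP-complete to decide, given a system and numbers $k,k',Q$, whether some attack on $k$ lines of total load at most $Q$ causes at least $k'$ lines to fail.*

The same paper gives optimal greedy attacks for equal loads, equal free spaces, and capacities proportional to loads, all without a budget. Ozel et al. [10] later studied how to allocate free space against the particular attack that removes the heaviest lines. For threshold spreading on complete graphs with equal edge weights, Cicalese et al. [2] showed that seeding the highest thresholds is optimal, which resembles the case of equal loads. We know of no earlier polynomial algorithm for general instances of ER-$k$, and of no earlier approximation guarantee for ER-$k$-$Q$.

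Several of our tools come from scheduling and knapsack problems. Section V-A adapts the Moore–Hodgson rule for minimizing the number of late jobs [9]. Section V-B stores convex functions through their slopes, a standard device (see, e.g., [5]). Its guarantee, an optimal objective with a constraint exceeded by at most one item, is of the kind obtained by Shmoys and Tardos [12] for generalized assignment. Section VI combines a dynamic program in the style of Lawler and Moore [8] with the two-sided trimming idea that Kellerer et al. [7] used for Subset Sum.

## IV. The Optimal Attack Problems and Their Structure

### A. The optimization problems

Call an attack $A$ *admissible* if $|A|=k$ and $L(A)\le Q$. The problem ER-$k$-$Q$ is as follows.

**INPUT:** Pairs $(L_i,S_i)$ for $i\in[N]$, an integer $1\le k<N$, and a budget $Q>0$ that is at least the sum of the $k$ smallest loads.

**OUTPUT:** An admissible attack minimizing $n_\infty(A)$.

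The condition on $Q$ says only that an admissible attack exists. We denote the minimum by $n^\star(k,Q)$. The problem ER-$k$ is the case $Q\ge T$.

### B. A heuristic that fails

The heuristic recommended in [6] attacks the lines with the largest $L_iS_i^\beta$. For every fixed $\beta>0$, it can lose a factor $N$ in the number of failed lines.

Take $k=1$ and (load, free space) pairs $(N,1)$, $(N-2,2)$, and $N-2$ copies of $(1,1)$. For large $N$ the heuristic attacks the second line, and nothing else fails. Attacking the first line destroys the system.

### C. Describing the cascade by inequalities

Call a nonempty set $U$ *stable* if $x(U)\le\min_{i\in U}S_i$, that is, if
$$L(U)+|U|\min_{i\in U}S_i\ge T.$$
For an integer $m\ge0$, call a set *$m$-fragile* if it has no stable subset with more than $m$ lines.

**Lemma 1.** *Let $B=[N]\setminus A$. The following are equivalent:*

1. *$n_\infty(A)\le m$;*
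2. *$B$ is $m$-fragile;*
3. *every $j$ with $|B_j|>m$ satisfies*
$$L(B_j)+|B_j|\,S_j<T.\tag{1}$$

**Proof.** If $\emptyset\ne U\subseteq V$, then $x(V)\le x(U)$. So no line of a stable set $U\subseteq B$ can fail while all of $U$ is alive, and $U$ survives the cascade. The final alive set is itself empty or stable. This proves that the first two statements are equivalent.

If (1) fails and $|B_j|>m$, then $B_j$ is stable, since its free spaces are at least $S_j$. Conversely, let $U\subseteq B$ be stable with $|U|>m$, and let $j=\max U$. Then $U\subseteq B_j$, so
$$L(B_j)+|B_j|S_j\ge L(U)+|U|S_j\ge T.\qquad\blacksquare$$

We refer to (1) as *test $j$*. It depends on the first $j$ lines only through the number and the total load of those that are not attacked.

## V. Attack Strategies in O(N log N) Operations

### A. The smallest attack with prescribed damage

We begin with a simple rule for the case without a budget. Fix $m\ge0$ and start with $H=\emptyset$. For $j=1,\ldots,N$:

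1. Add line $j$ to $H$.
2. If $|H|>m$ and $L(H)+|H|S_j\ge T$, delete one line of largest load from $H$.

At the end, attack $[N]\setminus H$.

**Theorem 2.** *This rule finds an attack of minimum cardinality subject to $n_\infty(A)\le m$, using $O(N\log N)$ operations.*

**Proof.** A heap gives the operation count. Write "fragile" for $m$-fragile, and note that subsets of fragile sets are fragile. By Lemma 1 and the ordering of the free spaces, a set $B\subseteq[j]$ is fragile exactly when $B\setminus\{j\}$ is fragile and
$$|B|\le m\quad\text{or}\quad L(B)+|B|S_j<T.\tag{2}$$

Let $\sigma_t(H)$ be the sum of the $t$ smallest loads in $H$. We show by induction that after step $j$ the set $H$ is fragile, and that every fragile $B\subseteq[j]$ satisfies
$$|B|\le|H|,\qquad L(B)\ge\sigma_{|B|}(H).\tag{3}$$
This is clear for $j=0$. Let $H^-$ be the set before step $j$, and let $H^+=H^-\cup\{j\}$. Applying the hypothesis to $B\setminus\{j\}$ gives (3) with $H^+$ in place of $H$. If nothing is deleted, then $H^+$ satisfies (2), and the step is complete.

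Otherwise $H^+$ violates (2). A fragile $B$ with $|B|=|H^+|$ would have $L(B)\ge L(H^+)$ and would violate (2) as well. Hence $|B|<|H^+|$. Deleting a heaviest line leaves $\sigma_t$ unchanged for $t<|H^+|$, so (3) holds. The new set $H$ has the same size as $H^-$ and no larger load, so it inherits (2) from $H^-$. Since $H\setminus\{j\}\subseteq H^-$, it is fragile.

The final $H$ is therefore a largest fragile set, and Lemma 1 finishes the proof. $\blacksquare$

For $m=0$, the rule computes the least number of lines needed to destroy a given system.

### B. The main algorithm

We now fix $k$, impose the budget, and optimize the damage.

**Theorem 3.** *For every instance of ER-$k$-$Q$, one can find in $O(N\log N)$ operations an attack $A$ and an integer $p$ such that*
$$|A|=k,\qquad L(A)\le Q+W,\qquad n_\infty(A)\le p\le n^\star(k,Q).$$
*In particular, an optimal attack for ER-$k$ and its value can be found in $O(N\log N)$ operations.*

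Put $n=N-k$ and $R=T-Q$. The complements of admissible attacks are the sets $B$ with $|B|=n$ and $L(B)\ge R$.

A *state* $(j,t,\ell)$ represents leaving $t$ of the first $j$ lines unattacked, with total load $\ell$. Formally, we allow any integer $t$ and any real $\ell$. A *continuation* of this state is a set $X\subseteq\{j+1,\ldots,N\}$ such that $|X|=n-t$ and
$$\ell+L(X_i)+(t+|X_i|)S_i<T\qquad\text{for all }j<i\le N.$$

For fixed $j$ and $t$, the loads $\ell$ that can be continued within budget may form a set with many gaps. We enclose this set in an interval $[u_j(t),v_j(t))$ and show that a single slack of $W$ closes all the gaps. The endpoints are convex and concave in $t$, which lets us update them for all $t$ at once.

The functions $u_j,v_j$ are defined on a set $J_j$ of integers. Start with
$$J_N=\{n\},\qquad u_N(n)=R,\qquad v_N(n)=T+1 .$$
For $j=N,\ldots,1$, perform two operations.

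*Clip.* Set
$$\hat v_j(t)=\min\{v_j(t),\,T-tS_j\},\qquad \hat J_j=\{t\in J_j:u_j(t)<\hat v_j(t)\}.$$

*Extend.* Set $J_{j-1}=\hat J_j\cup(\hat J_j-1)$ and
$$u_{j-1}(t)=\min_y\{u_j(t+y)-yL_j\},\qquad v_{j-1}(t)=\max_y\{\hat v_j(t+y)-yL_j\},\tag{4}$$
where $y$ ranges over the elements of $\{0,1\}$ with $t+y\in\hat J_j$.

The *slopes* of a function $f$ on an integer interval are the differences $f(t+1)-f(t)$.

**Lemma 2.** *If $J_j\neq\emptyset$, then:*

1. *$J_j$ is an integer interval with left end $j-k$, and $u_j<v_j$ on it.*
2. *The slopes of $u_j$ are nondecreasing, and each equals the load of some line.*
3. *The slopes of $v_j$ are nonincreasing and, if $j\ge1$, at least $-S_j$.*

*Moreover, $\hat J_j$ is an initial segment of $J_j$. If it is nonempty, Extend acts in the same way on both $u_j$ and $\hat v_j$, restricted to $\hat J_j$: it lowers the leftmost value by $L_j$ and inserts $L_j$ into the sorted list of slopes.*

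**Proof.** Statements 1–3 hold for $j=N$. Assume them for some $j\ge1$. Since $u_j<v_j$,
$$\hat J_j=\{t\in J_j:u_j(t)+tS_j<T\}.\tag{5}$$
The function $u_j(t)+tS_j$ is increasing, so this is an initial segment.

The function $v_j(t)+tS_j$ is concave and nondecreasing, and so is its minimum with $T$. Hence the slopes of $\hat v_j$ are nonincreasing and at least $-S_j$.

Suppose that $\hat J_j\ne\emptyset$, and let $e=j-k$. On $\hat J_j$ we have $u_j(e+s)=u_j(e)+\sigma_s$, where $\sigma_s$ is the sum of the $s$ smallest slopes. Omitting undefined terms, (4) gives
$$u_{j-1}(e-1+s)=u_j(e)-L_j+\min\{\sigma_{s-1}+L_j,\ \sigma_s\}.$$
The last minimum is the sum of the $s$ smallest slopes after $L_j$ has been inserted. The same calculation applies to $v_{j-1}$, with maxima and largest slopes. This proves the description of Extend.

Statements 2 and 3 for $j-1$ follow, because $L_j\ge0$ and, when $j\ge2$, $-S_j\ge-S_{j-1}$. Finally, using the same allowed $y$ in both parts of (4) shows that $u_{j-1}<v_{j-1}$. $\blacksquare$

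The next lemma shows that the slack is paid only once over the $N$ steps.

**Lemma 3.** *For every state $(j,t,\ell)$:*

*(a) If it has a continuation $X$ with $R\le\ell+L(X)\le T$, then $t\in J_j$ and $u_j(t)\le\ell<v_j(t)$.*

*(b) If $t\in J_j$ and $u_j(t)-W\le\ell<v_j(t)$, then it has a continuation $X$ with $\ell+L(X)\ge R-W$.*

**Proof.** Both claims are immediate for $j=N$, where $X=\emptyset$. Assume them for $j$, and consider a state $(j-1,t,\ell)$.

(a) Let $y=1$ if $j\in X$, and $y=0$ otherwise. Then $X\setminus\{j\}$ is a continuation of $(j,t+y,\ell+yL_j)$ with the same final load. The induction hypothesis and the continuation inequality for $i=j$ give
$$u_j(t+y)\le\ell+yL_j<\hat v_j(t+y).$$
Thus $t+y\in\hat J_j$, and the claim follows from (4).

(b) For each $y$ allowed in (4), let
$$I_y=\big[\,u_j(t+y)-yL_j-W,\ \ \hat v_j(t+y)-yL_j\,\big).$$
By the definition of $\hat J_j$, each of these intervals has length greater than $W$. If both values of $y$ are allowed, the left endpoints differ by
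$$|u_j(t+1)-u_j(t)-L_j|.$$
By Lemma 2 this is the distance between two loads, so it is at most $W$, and the intervals overlap. Whether one or two values are allowed, we obtain
$$\bigcup_yI_y=[\,u_{j-1}(t)-W,\ v_{j-1}(t)\,).$$

Choose $y$ with $\ell\in I_y$. The state $(j,t+y,\ell+yL_j)$ satisfies the hypothesis of (b). It also satisfies $\ell+yL_j+(t+y)S_j<T$. Take its continuation, and add line $j$ if $y=1$. $\blacksquare$

**Proof of Theorem 3.** For $0\le t\le j$, let $h_j^-(t)$ and $h_j^+(t)$ be the sums of the $t$ smallest and the $t$ largest loads in $[j]$. Call $(j,t)$ *good* if
$$0\le t\le j,\qquad t\in J_j,\qquad h_j^-(t)<v_j(t),\qquad h_j^+(t)\ge u_j(t).$$
The pair $(N,n)$ is good, because an admissible attack exists.

The algorithm starts with $p=n$ and records $(N,n)$. For $j=N-1,\ldots,0$, it computes $J_j,u_j,v_j$ and examines the single pair $(j,p-1)$. If that pair is good, it records the pair and decreases $p$ by one. The attack is built from the last recorded pair.

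*Step 1: the final $p$ is at most $n^\star(k,Q)$.* Let $B$ be the complement of an optimal admissible attack. Put $m=n^\star(k,Q)$ and $t_j=|B_j|$. The sequence $t_j$ rises from $0$ to $n\ge m$ in steps of at most one, so there is a largest index $j_0$ with $t_{j_0}=m$.

By Lemma 1, $B$ passes every test $i>j_0$. So for $j\ge j_0$, the set $B\setminus B_j$ is a continuation of $(j,t_j,L(B_j))$, with final load $L(B)\in[R,T]$. Lemma 3(a) and the inequalities $h_j^-(t_j)\le L(B_j)\le h_j^+(t_j)$ show that $(j,t_j)$ is good.

We claim that $p\le t_j$ after stage $j$, for every $j\ge j_0$. This holds at $j=N$. Before a later stage $j$, we have $p\le t_{j+1}\le t_j+1$. If $p=t_j+1$, the algorithm examines the good pair $(j,t_j)$ and decreases $p$. This proves the claim, and $j=j_0$ gives $p\le m$.

*Step 2: a good pair $(j,p)$ yields the attack.* Sort $[j]$ by load, and slide a window of $p$ consecutive lines from the light end to the heavy end. Its load rises from $h_j^-(p)$ to $h_j^+(p)$ in steps of at most $W$. Let $Y$ be the first window with $L(Y)\ge u_j(p)-W$. Either $L(Y)=h_j^-(p)$ or $L(Y)<u_j(p)$. In both cases $L(Y)<v_j(p)$.

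Lemma 3(b) gives a continuation $X$ of $(j,p,L(Y))$. The set $B'=Y\cup X$ has $n$ lines and load at least $R-W$. Its complement $A$ therefore has $k$ lines and load at most $Q+W$. For $i\le j$ we have $|B'_i|\le p$, and for $i>j$ the set $B'$ passes test $i$. By Lemma 1, $n_\infty(A)\le p$.

*Step 3: implementation.* We stop the backward pass if $\hat J_j$ becomes empty, since no later pair is good. Store each of $u_j,v_j$ by its leftmost value and its ordered list of slopes. Keep the list in a balanced search tree whose nodes are runs of equal slopes, given by a value and a multiplicity. Each subtree records the number and the sum of its slopes. Evaluating the function, inserting a slope, and deleting a run then cost $O(\log N)$ each.

By Lemma 2, Extend is one insertion in each tree. For Clip, we locate the first $t$ with $v_j(t)+tS_j\ge T$. This expression is nondecreasing, so one descent of the tree and one binary search inside a run suffice. There are three cases.

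- If there is no such $t$, then $\hat v_j=v_j$.
- If $t$ is the left end, the leftmost value becomes $T-tS_j$, and all slopes are replaced by one run of value $-S_j$.
- Otherwise, the slope entering $t$ becomes $T-tS_j-v_j(t-1)$, and all later slopes are replaced by one run of value $-S_j$.

We then remove points from the right end of both domains until (5) is met.

Each stage creates $O(1)$ runs and at most one domain point. Hence there are $O(N)$ deletions in total. A third tree holds the loads of $[j]$ and provides $h_j^\pm$. The backward pass thus costs $O(N\log N)$.

To construct $X$, follow the proof of Lemma 3(b) in increasing order of the index. Each choice of $y$ needs $O(1)$ evaluations of the functions from that stage. We recover these functions by logging all changes during the backward pass and undoing them in reverse order, at a total cost of $O(N\log N)$.

Every function value is obtained by subtracting a subset sum of the loads from $R$, from $T+1$, or from some $T-tS_i$ with $|t|\le N$. So the numbers have polynomial length on rational inputs.

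Finally, if $Q\ge T$, then $A$ is admissible, and $n_\infty(A)=p=n^\star(k,Q)$. $\blacksquare$

For an operator, the number $p$ is a guarantee: every admissible attack leaves at least $p$ lines alive. If the loads are bounded and $Q$ is proportional to $k$, the relative slack $W/Q$ is $O(1/k)$.

## VI. Attack Strategies with Arbitrarily Small Slack

The slack can be reduced below $W$ at a polynomial cost.

**Theorem 4.** *For every instance of ER-$k$-$Q$ and every $\Delta>0$, an attack with $|A|=k$, $L(A)\le Q+\Delta$ and $n_\infty(A)\le n^\star(k,Q)$ can be found in*
$$O\!\left(Nk\Big(1+\frac{\min\{Q,kW\}}{\Delta}\Big)\log N\right)$$
*operations.*

**Proof.** Fix $m\in\{0,\ldots,N-k\}$. We build families $\mathcal F_j$ of subsets of $[j]$, starting with $\mathcal F_0=\{\emptyset\}$. At step $j$, form the candidates $A$ and $A\cup\{j\}$ for all $A\in\mathcal F_{j-1}$. Discard a candidate $A$ in any of these cases:

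- $|A|>k$;
- $L(A)>Q+\Delta$;
- $[j]\setminus A$ has more than $m$ lines and fails test $j$.

List the remaining candidates of each cardinality in order of load. While three consecutive entries have loads spanning at most $\Delta$, delete the middle one. The result is $\mathcal F_j$.

If a closed interval of length $\Delta$ contains the load of a deleted entry, it also contains the load of one of its two neighbors. Trimming therefore never removes the last entry of a list from such an interval.

Call the run *successful* if $\mathcal F_N$ contains a set of size $k$. Such a set has load at most $Q+\Delta$, and it leaves at most $m$ survivors by Lemma 1.

Suppose that an admissible $A^\star$ has $n_\infty(A^\star)\le m$. We claim that each $\mathcal F_j$ contains a set $A$ with
$$|A|=|A_j^\star|,\qquad L(A_j^\star)\le L(A)\le L(A_j^\star)+\Delta.\tag{6}$$
Given such a set for $j-1$, add line $j$ exactly when $j\in A^\star$. The resulting candidate satisfies (6). Its complement in $[j]$ has the same size as $[j]\setminus A^\star$ and no larger load, so the candidate is not discarded. Trimming retains some set satisfying (6), which proves the claim. Hence the run succeeds whenever $m\ge n^\star(k,Q)$.

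In particular, $m=N-k$ succeeds. Regard $m=-1$ as failing, and use bisection, always keeping a failing lower end and a successful upper end. After $O(\log N)$ runs we have a successful $m$ such that $m-1$ fails. Then $m\le n^\star(k,Q)$, as required.

The loads in one list span at most $\min\{Q+\Delta,kW\}$. After trimming, entries two places apart differ by more than $\Delta$. So each of the $k+1$ lists has $O(1+\min\{Q,kW\}/\Delta)$ entries. If a set is stored by its load and a pointer to its predecessor, merging and trimming take linear time. The bound follows. $\blacksquare$

Taking $\Delta=\varepsilon Q$ gives the third row of the table in Section I. If the loads and $Q$ are integers, $\Delta=1/2$ forces $L(A)\le Q$ and gives the fourth row. Thus the problem of Theorem 1 is not strongly NP-hard, unless P = NP.

## VII. Limits on Further Improvement

### A. The operation count for ER-k

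We use Ben-Or's theorem [1]. It states that an algebraic computation tree deciding membership in a subset of $\mathbb R^d$ with $K$ connected components has depth at least $c\log K-c'd$, for absolute constants $c,c'>0$.

**Theorem 5.** *An algebraic computation tree that computes the optimal value of ER-$k$ on real inputs has depth $\Omega(N\log N)$, even for $k=1$ and unit loads.*

**Proof.** Let $d=N-1$, and take free spaces $s_1,\ldots,s_d$ and $N$. The last line can never be overloaded, so a total collapse requires attacking it. Write $s_{(1)}\ge\cdots\ge s_{(d)}$ for the sorted values, and put $c_j=N/j-1$. By Lemma 1, the optimal value is zero exactly when $s_{(j)}<c_j$ for all $j$.

With $O(N)$ further operations, the tree therefore decides membership in
$$Z=\Big\{s\in(0,\infty)^d:\ s_{(j)}<c_j\text{ for all }j,\ \ \sum_js_j>\sum_jc_j-\frac1N\Big\}.$$
On $Z$, for $j<d$,
$$s_{(j)}>c_j-1/N>c_{j+1}>s_{(j+1)}.$$
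So the coordinates are distinct, and their order is constant on each connected component. As $Z$ is nonempty and invariant under permutations of the coordinates, it has at least $d!$ components. $\blacksquare$

### B. Rigid load budgets

Part (a) below is obtained by padding the reduction of [6]. Part (b) covers the common design rule $C_i=(1+\alpha)L_i$, for which the problem without a budget has a greedy solution [6].

**Theorem 6.** *Fix $\delta\in(0,1)$ and a rational $\alpha>0$. It is NP-hard to distinguish $n^\star(k,Q)=0$ from $n^\star(k,Q)=N-k$ in each of the following classes:*

*(a) all free spaces are equal, the loads and $Q$ are integers, $k<N^\delta$, and $2Q\le2^{N^\delta}$;*

*(b) $S_i=\alpha L_i$ for every line.*

**Proof.** (a) We reduce from the NP-hard $k$-Subset Sum problem: given positive integers $a_1,\ldots,a_d$ and $\tau$, do some $k$ of the $a_i$ sum to $\tau$? We may assume that $k\le d$ and that the $k$ smallest sum to at most $\tau$.

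For any $N>d$, create $d$ lines with loads $a_i$ and $N-d$ lines with load $\tau+1$. Set
$$Q=\tau,\qquad S_i=\frac{\tau-1/2}{N-k}\quad\text{for all }i.$$
An admissible attack uses only the lines with loads $a_i$. If its load is $\tau$, every other line fails. Otherwise its load is at most $\tau-1$, and no other line fails. A polynomially large $N$ gives $k<N^\delta$ and $2Q\le2^{N^\delta}$.

(b) We reduce from Subset Sum with positive integers $a_1,\ldots,a_d\le\tau$ and no cardinality condition. Let $n$ be the least integer exceeding $\max\{d,\,3\alpha d,\,(d+1)/\alpha\}$, and set
$$k=\lceil\alpha n\rceil-1,\qquad N=n+k,\qquad M=\frac{\tau-1/2}{\alpha n-k},\qquad Q=kM+\tau.$$
Then $k>d$. Also $0<\alpha n-k\le1$, so $M\ge\tau/2$.

Create $d$ lines with loads $M+a_i$ and $N-d>k$ filler lines with load $M$. Give every line the free space $S_i=\alpha L_i$. The loads of the attacks of size $k$ are exactly the numbers $kM+s$, where $s$ is a subset sum of the $a_i$. Such an attack is admissible when $s\le\tau$.

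Every attack of size $k$ leaves a filler alive, so the smallest remaining free space is
$$\alpha M=\frac{kM+\tau-1/2}{n}.$$
The initial extra load is $(kM+s)/n$. If $s\le\tau-1$, nothing else fails. If $s=\tau$, all fillers fail. At most $d$ lines then remain, and each has extra load at least
$$(N-d)M/d>3\alpha M\ge\alpha(M+\tau).$$
All of them fail as well. $\blacksquare$

**Corollary 1.** *Fix $\delta\in(0,1)$, and consider maximizing the number $N-n_\infty(A)$ of failed lines over admissible attacks.*

1. *The approximation ratio $\max\{1,\delta N\}$ is achievable in polynomial time.*
2. *Achieving the ratio $N^{1-\delta}$ is NP-hard.*
3. *A polynomial algorithm with ratio $N/g(N)$, for any computable, nondecreasing and unbounded $g$, would imply FPT = W[1].*

*Moreover, it is NP-hard to achieve the guarantee of Theorem 4 with $\Delta=2^{-N^\delta}Q$.*

**Proof.** If $k\ge1/\delta$, every admissible attack has ratio at most $N/k\le\delta N$. Otherwise all attacks can be enumerated in polynomial time. This proves the first claim.

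In Theorem 6(a), the optimal number of failed lines is either $N$ or $k<N^\delta$. This proves the second claim.

For the third, use the same construction with the least $N>d$ such that $g(N)>k$. This $N$ is at most $d+1$ plus a computable function of $k$. The algorithm fails more than $k$ lines exactly on the positive instances. So $k$-Subset Sum would be fixed-parameter tractable in $k$, while it is W[1]-hard [4].

Finally, in Theorem 6(a) the stated slack is at most $1/2$. The loads and $Q$ are integers, so the returned attack would be admissible and optimal. $\blacksquare$

## VIII. Conclusion

Under equal load redistribution, the most damaging attack on $k$ lines can be found in $O(N\log N)$ operations. A rigid load budget makes the damage NP-hard to approximate within $N^{1-\delta}$. An additive slack of $W$ restores the optimal damage in $O(N\log N)$ operations, and any inverse-polynomial relative slack restores it in polynomial time.

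Two questions remain. One is whether slack $\varepsilon Q$ can be achieved in near-linear time for fixed $\varepsilon$, with arbitrary loads and arbitrary $k$. The other, raised in [6], is how to allocate free space against an optimal adversary. Without a load budget, Theorems 2 and 3 evaluate any proposed allocation exactly.

## References

[1] M. Ben-Or. Lower bounds for algebraic computation trees. *Proc. STOC*, 1983.

[2] F. Cicalese, G. Cordasco, L. Gargano, M. Milanič, J. Peters, and U. Vaccaro. Spread of influence in weighted networks under time and budget constraints. arXiv:1502.05599, 2015.

[3] H. E. Daniels. The statistical theory of the strength of bundles of threads. I. *Proc. Royal Society A*, 183, 1945.

[4] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141, 1995.

[5] M. R. Garey, R. E. Tarjan, and G. T. Wilfong. One-processor scheduling with symmetric earliness and tardiness penalties. *Mathematics of Operations Research*, 13, 1988.

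[6] T. C. Gulcu, V. Chatziafratis, Y. Zhang, and O. Yağan. Attack vulnerability of power systems under an equal load redistribution model. *IEEE/ACM Transactions on Networking*, 26, 2018. arXiv:1804.01351.

[7] H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza. An efficient fully polynomial approximation scheme for the Subset-Sum Problem. *Journal of Computer and System Sciences*, 66, 2003.

[8] E. L. Lawler and J. M. Moore. A functional equation and its application to resource allocation and sequencing problems. *Management Science*, 16, 1969.

[9] J. M. Moore. An n job, one machine sequencing algorithm for minimizing the number of late jobs. *Management Science*, 15, 1968.

[10] O. Ozel, B. Sinopoli, and O. Yağan. Optimizing robustness against cascading failures under max-load targeted attack. arXiv:1811.08070, 2018.

[11] S. Pahwa, C. Scoglio, and A. Scala. Abruptness of cascade failures in power grids. *Scientific Reports*, 4, 2014.

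[12] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62, 1993.

[13] O. Yağan. Robustness of power systems under a democratic-fiber-bundle-like model. *Physical Review E*, 91:062811, 2015.

[14] Y. Zhang and O. Yağan. Optimizing the robustness of electrical power systems against cascading failures. *Scientific Reports*, 6, 2016.
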